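# A threshold for cutting plane methods with geometrically weighted analytic centers

Claude

*Autonomous unpublished manuscript*

Let $K$ be a convex body, known through a separation oracle and contained in a polytope $P\subset\mathbb R^n$, and put $V=\ln(\operatorname{vol}P/\operatorname{vol}K)$. Consider the cutting plane method that queries the *weighted analytic center* of all constraints seen so far, and gives each new cut a fixed fraction $\theta$ of the total weight. The weights of the cuts form a geometric sequence that is known before the first query. Cuts may pass through the query point, and no constraint is ever dropped or reweighted.

We determine, up to a polylogarithmic factor, how large $\theta$ may be if this method is to be polynomial. With $\theta=10^{-4}n^{-3}$ it finds a point of $K$ in $O(n^3(V+\ln 2n))$ oracle calls, for every $P$. With $\theta\ge n^{-3}\ln^{48}n$ there are specially constructed starting polytopes on which the number of calls is superpolynomial in $n$, $V$ and the number of constraints. Over all starting polytopes, no choice of $\theta$ improves the factor $n^3$ by more than a power of $\ln n$.

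## 1. Introduction

A cutting plane method looks for a point of a convex body $K$ by keeping a polytope that contains $K$. It submits a center of the polytope to an oracle, which either accepts the point or returns a halfspace that contains $K$ and does not have the point in its interior. The analytic center is among the easiest centers to compute. It depends on the whole list of constraints, however, so that old cuts keep pulling on it long after they have become redundant.

Let $P=\{x:Ax\ge b\}$ be bounded and full dimensional, with $m$ constraints and slacks $s_j(x)=a_j^{\mathrm T}x-b_j$. For positive weights $w_j$, the *weighted analytic center* $\omega$ minimizes $-\sum_jw_j\ln s_j(x)$. Since the gradient vanishes at $\omega$,

$$\sum_jw_j\frac{s_j(y)}{s_j(\omega)}=\sum_jw_j\qquad\text{for all }y\in\mathbb R^n.\tag{1}$$

Atkinson and Vaidya [1] showed by scaling that $\omega$ can be found in time polynomial in the number of bits of the weights, so exponentially large weights are affordable. They also observed that Vaidya's volumetric method [13] queries a weighted analytic center whose weights depend on the center itself, and they suggested looking for explicit weights. We ask about the extreme form of this suggestion. *Can a polynomial method use weights that are fixed in advance, with no reference to the cuts?* We study geometric weights, in which each cut enters with a fraction $\theta$ of the new total weight. Throughout, $q=1-\theta$.

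To compare with earlier work, let $P$ be the unit cube and let $K$ contain a ball of radius $\epsilon$. Goffin, Luo and Ye [4] and Nesterov [9] analyzed analytic center methods that keep every cut. Their bounds are polynomial in $1/\epsilon$; that of [4] is $n^2/\epsilon^2$ up to logarithms. Atkinson and Vaidya [2] reached $O(n\ln^2(n/\epsilon))$ calls by testing constraints against the Hessian, discarding some, and backing new cuts away from the center. Ioannou, Travaglione and Cheung [5] record as open whether a polynomial analytic center method can do without such shallow cuts. The optimal count $O(n\ln(n/\epsilon))$ is attained by Vaidya's method and its faster successors [6, 8, 10], which rely on leverage scores. Lee, Sidford and Wong [8] ask for a direct, nearly optimal analysis of weighted analytic centers.

The first rule one might try is to double the weight with each cut, and an example shows that it fails. Let $P=[0,1]^n$. Let cut $t$ pass through the center, be perpendicular to axis $t\bmod n$, and remove the shorter part of the current interval on that axis. For $t\ge n$, cut $t$ enters with share $\theta$ of the weight, while the other constraints on its axis have total share at most $q^n$. Apply (1), with $y$ obtained by moving the center along this axis to the end opposite cut $t$. We get

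$$\frac{\text{length of the interval}}{\text{distance from the center to cut }t}\le1+\frac{q^n}{\theta}.$$

This coordinate of the center does not move until cut $t+n$, which therefore divides the volume by at most $1+q^n/\theta$. Each of the first $2n$ cuts divides it by at most 2. So after $\lfloor\theta q^{-n}\rfloor$ cuts the volume is still at least $4^{-n}/e$.

The example suggests that the critical value of $\theta$ is near $1/n$. We show that for general starting polytopes it is near $1/n^3$. Below $10^{-4}n^{-3}$ the volume decreases geometrically (Theorem 1). This gives $O(n^4\ln(n/\epsilon))$ calls from the cube. To our knowledge it is the first bound polynomial in $n$ and $\ln(1/\epsilon)$ for an analytic center method, weighted or not, that keeps all of its central cuts at their original weights. Above $n^{-3}\ln^{48}n$ the method can stall (Theorem 3). The method needs more calls than those of [2, 13], and our lower bounds show that this cannot be blamed on the analysis.

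The upper bound starts from the argument of [4, 9], which plays the minimum of the barrier against a determinant. We measure each cut against the polytope that it was applied to, and compare the barrier with its value at the moving centroid. The main lower bound constructs a run in which the slack of a cut depends only on its age, for as long as its weight matters. The slack grows like the square root of the age and then collapses, and such a run fits into about $\theta^{-1/3}$ dimensions.

## 2. The algorithm

Subscripts $t$ count the cuts. We normalize the weights to have sum 1 and call them *shares*.

*Initialization:* Fix $\theta\in(0,1)$. Set $P_0=P$, $F_0=-\frac1m\sum_j\ln s_j$ and $t=0$.

*Step 1.* Let $\omega_t$ minimize $F_t$ over the interior of $P_t$. Find a point $x_t$ with $F_t(x_t)\le F_t(\omega_t)+\theta/2$.

*Step 2.* Query $x_t$, and halt if $x_t\in K$. Otherwise obtain a nonconstant affine function $\ell_{t+1}$ with $\ell_{t+1}\ge0$ on $K$ and $\ell_{t+1}(x_t)\le0$.

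*Step 3.* Set
$$P_{t+1}=P_t\cap\{\ell_{t+1}\ge0\},\qquad F_{t+1}=qF_t-\theta\ln\ell_{t+1}.$$
Increase $t$ by 1 and go to Step 1.

Equivalently, the original constraints have weight 1 and cut $t$ has weight $m\theta q^{-t}$ forever. The share of cut $i$ at time $t$ is $\theta q^{t-i}$.

The upper bound will hold for every run. The lower bounds use only *exact runs*, in which $x_t=\omega_t$ and $\ell_{t+1}(x_t)=0$. Any exact run of $T$ cuts is produced by an oracle for a slightly shrunken copy of $P_T$. Thus in both directions it is enough to study

$$v_t=\ln(\operatorname{vol}P/\operatorname{vol}P_t).$$

## 3. The functions $F_t$ and the matrices $G_t$

Multiplying a constraint by a positive number does not affect the algorithm. The *width* of an affine function on a set is its maximum minus its minimum. In this section we scale $s_j$ to have maximum 1 on $P$, and $\ell_t$ to have width 1 on $P_{t-1}$. Since $\ell_t(x_{t-1})\le0$, we have $\ell_t\le1$ on $P_{t-1}$. Let $c_t$ be the gradient of $\ell_t$, and let $\phi_t=F_t(\omega_t)$. Note that $\phi_0\ge0$.

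By John's theorem [7], $P$ lies in an ellipsoid whose concentric copy, shrunk by the factor $n$, lies in $P$. So there is a positive definite $J$ such that, in the norm $\|x\|_J=(x^{\mathrm T}Jx)^{1/2}$, the polytope $P$ has diameter at most 1 and contains a ball of radius $1/(2n)$.

**Definition.**
$$G_0=\theta J,\qquad G_t=qG_{t-1}+\theta c_tc_t^{\mathrm T},\qquad\sigma_t=\frac\theta q\,c_t^{\mathrm T}G_{t-1}^{-1}c_t.$$

These quantities appear only in the analysis. We first show that $\phi_t$ can be large only if volume has been lost recently.

**Lemma 1.** *Let $u_t=\sum_{k=1}^tq^{t-k}(v_k-v_{k-1})$. Then $\phi_t\le\ln2n+u_t$.*

**Proof.** Let $Q'\subset Q$ be convex bodies, and let $z$ be the centroid of $Q'$. Let $\ell$ be affine, nonnegative on $Q'$, and of width $w$ on $Q$. We claim that

$$\ell(z)\ge\frac w{2n}\,\frac{\operatorname{vol}Q'}{\operatorname{vol}Q}.\tag{2}$$

We may assume that $\ell$ has a unit gradient. Suppose a level set of $\ell$ meets $Q$ in a section of $(n-1)$-volume $a$. The cones over this section with apexes at a minimizer and a maximizer of $\ell$ have total volume $aw/n\le\operatorname{vol}Q$. So at a uniformly random point of $Q'$, the value of $\ell$ has density at most $d=n\operatorname{vol}Q/(w\operatorname{vol}Q')$. Its mean is at least $\int_0^{1/d}(1-ds)\,\mathrm ds=1/(2d)$, which is (2).

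Now let $z$ be the centroid of $P_t$. Apply (2) to $\ell_i$ with $Q=P_{i-1}$, and to $s_j-\min_Ps_j$ with $Q=P$. This gives

$$-\ln\ell_i(z)\le\ln2n+v_t-v_{i-1},\qquad-\ln s_j(z)\le\ln2n+v_t.$$

The increment $v_k-v_{k-1}$ occurs for the constraints present at time $k$, whose total share is now $q^{t-k}$. Hence $\phi_t\le F_t(z)\le\ln2n+u_t$. □

In the other direction, a cut with small $\sigma_t$ forces $\phi_t$ up.

**Lemma 2.** $\phi_t\ge q\phi_{t-1}-\frac\theta2\ln(9\sigma_t)$.

**Proof.** Let $\|\cdot\|$ be the norm of $G_{t-1}$. All earlier cuts are at most 1 on $P_{t-1}$, so $\nabla^2F_{t-1}\succeq G_{t-1}-\theta J$ there. By Taylor's theorem and the bound on the diameter of $P$,

$$F_{t-1}(x)\ge\phi_{t-1}+\tfrac12\|x-\omega_{t-1}\|^2-\tfrac12\theta.\tag{3}$$

In particular $\|x_{t-1}-\omega_{t-1}\|\le\sqrt{2\theta}$. Write $\|\omega_t-\omega_{t-1}\|=\xi\sqrt{\theta/q}$. The Cauchy–Schwarz inequality gives

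$$\ell_t(\omega_t)\le c_t^{\mathrm T}(\omega_t-x_{t-1})\le\sqrt{\sigma_t}\,(\xi+\sqrt2).$$

Using (3) at $\omega_t$, we obtain

$$\phi_t\ge q\phi_{t-1}+\theta\left[\tfrac12\xi^2-\tfrac12-\ln(\xi+\sqrt2)-\tfrac12\ln\sigma_t\right].$$

Finally, $\ln(\xi+\sqrt2)-\frac12\xi^2\le\ln\sqrt2+\xi/\sqrt2-\frac12\xi^2\le\ln\sqrt2+\frac14$, and $2e^{3/2}<9$. □

**Lemma 3.** $\sum_{t=1}^T\ln(1+\sigma_t)\le2v_T+n\ln(4n^2/\theta)+nT\ln(1/q)$.

**Proof.** We have $\det G_t=q^n(1+\sigma_t)\det G_{t-1}$. The polytope $P_T$ has diameter at most 1 in the norm of $G_T$. The polytope $P$ contains a ball of radius $\sqrt\theta/(2n)$ in the norm of $G_0$. Comparing volumes gives $\det G_T/\det G_0\le e^{2v_T}(4n^2/\theta)^n$. □

The three lemmas combine into a rate of convergence.

**Theorem 1.** *Let $\theta\le10^{-4}n^{-3}$ and $\Lambda=\ln(1/(n^3\theta))$. If the algorithm makes $T\ge\theta^{-1}\ln(4n^2/\theta)$ cuts, then*

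$$\operatorname{vol}P_T\le e^{-\theta\Lambda T/8}\operatorname{vol}P.$$

*In particular, with $\theta=10^{-4}n^{-3}$ it halts after $O(n^3(V+\ln2n))$ calls.*

**Proof.** Since $u_t-qu_{t-1}=v_t-v_{t-1}$, we have $u_T+\theta\sum_{t<T}u_t=v_T$. By Lemma 1 and $\phi_0\ge0$,

$$\sum_{t=1}^T(\phi_t-q\phi_{t-1})\le\phi_T+\theta\sum_{t=1}^{T-1}\phi_t\le(1+\theta T)\ln2n+v_T.$$

Let $\bar\sigma$ be the geometric mean of $\sigma_1,\dots,\sigma_T$. Lemma 2 now yields

$$v_T+\ln2n\ge\frac{\theta T}2\ln\frac1{36n^2\bar\sigma}.\tag{4}$$

Suppose that $v_T<\theta\Lambda T/8$. We have $\Lambda>9.2$ and $n\theta\Lambda<10^{-3}$. By convexity of $\ln(1+e^x)$ and Lemma 3,

$$\ln(1+\bar\sigma)\le\tfrac14\theta\Lambda+2.001\,n\theta\le\tfrac12n\theta\Lambda.$$

Thus $\bar\sigma\le0.51\,n\theta\Lambda$, and so $36n^2\bar\sigma\le19\Lambda e^{-\Lambda}$. Also $\ln2n\le\theta T/2$. Then (4) gives $\Lambda/4+1>\Lambda-\ln(19\Lambda)$, which is false for $\Lambda\ge9.2$.

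The last assertion follows because $K\subset P_T$, so that $v_T\le V$. □

## 4. Prescribing the centers

The factor $n^3$ arose from two estimates: $n^2$ from Lemma 1 and $n$ from Lemma 3. To show that both losses can occur together, we need a way to construct runs.

We will choose the intended centers first and take a polytope that has them as vertices, as is done in worst-case analyses of first-order methods [12]. The original constraints will imitate an infinite past of cuts with indices $i\le0$. Their weights are set by repeating constraints, a device used for the central path in [3].

**Lemma 4.** *Let $Y\subset\mathbb R^d$, $d\le n$, be a finite set whose convex hull $C$ is full dimensional and has $f$ facets. Let $y_0,\dots,y_T\in Y$, let $\ell_i$ $(-\infty<i\le T)$ be affine functions, and let $B\ge2$. Suppose that*

(a) *$|\ell_i|\le B$ on $C$, $\ \ell_i(y_t)\ge1/B$ whenever $i\le t$, and $\ell_t(y_{t-1})=0$ for $1\le t\le T$;*

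(b) *for $0\le t\le T$ and all $y\in Y$ other than $y_t$,*
$$\theta\sum_{i\le t}q^{t-i}\left(\frac{\ell_i(y)}{\ell_i(y_t)}-1\right)\le-\frac1B.$$

*Then some polytope $P\subset C\times[0,1]^{n-d}$ with $m=O((f+n)B^{12}/\theta)$ constraints has an exact run in which*

$$P_T\supset\{x\in C:\ell_i(x)\ge1/B\text{ for all }i\le T\}\times[0,1]^{n-d}.$$

**Proof.** Put $\epsilon=1/(40B^6)$. Define $P$ by listing each facet of $C\times[0,1]^{n-d}$ once, and each constraint $\ell_i\ge0$ with $i\le0$ exactly $\lfloor M\theta q^{-i}\rfloor$ times. Rounding loses at most $\sum_{i\le0}(M\theta q^{-i})^{1/2}\le2\sqrt{M/\theta}$ constraints in all. So for a suitable $M=O((f+n)/(\theta\epsilon^2))$, the total shares $p_i$ of the constraints of index $i$ satisfy

$$\sum_{i\le t}|p_i-\theta q^{t-i}|\le\epsilon$$

at time $t=0$. Step 3 preserves this inequality.

We take cut $t+1$ to be $\hat\ell_{t+1}=\ell_{t+1}-\ell_{t+1}(\omega_t)$, and put $\hat\ell_i=\ell_i$ for $i\le0$. We show by induction that every shift is at most $4B^2\epsilon<1/(2B)$ in absolute value. This will prove the lemma.

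Assume the bound for $i\le t$, and consider the affine function

$$H(x)=\sum_{i\le t}p_i\,\hat\ell_i(x)/\hat\ell_i(y_t).$$

On $C$, each ratio $\ell_i(x)/\ell_i(y_t)$ is at most $B^2$ in absolute value, and the shift changes it by at most $16B^5\epsilon$. So (b) gives $H(y)\le1-1/(2B)$ for $y\in Y\setminus\{y_t\}$. Also $H(y_t)\le1$.

Apply (1) at a point of $\{y_t\}\times[0,1]^{n-d}$ and discard the facet terms, which are nonnegative. This gives $\sum p_i\hat\ell_i(y_t)/\hat\ell_i(\omega_t)\le1$, the sum being over $p_i>0$. Since $r+1/r\ge2$ for $r>0$, it follows that $H(\omega_t)\ge1-2\epsilon$.

Write the first $d$ coordinates of $\omega_t$ as a convex combination of $Y$. By the bounds on $H$, the points other than $y_t$ have total coefficient at most $4B\epsilon$. Since $\ell_{t+1}(y_t)=0$, we get $|\ell_{t+1}(\omega_t)|\le4B^2\epsilon$. □

As a first application, the rate in Theorem 1 has the right order whenever $n\ge2$ and $\theta\le10^{-4}n^{-4}$.

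**Theorem 2.** *Let $0<\theta<1$ and $\gamma=(\theta/q)\ln(1/\theta)$. There is a constant $c(\theta)>0$ such that, for all $n\ge2$ and $T\ge1$, some polytope $P\subset\mathbb R^n$ has an exact run with*
$$\operatorname{vol}P_T\ge c(\theta)e^{-2\gamma T}\operatorname{vol}P.$$

**Proof.** In the plane, let $Y$ consist of the points $y_u=e^{-\gamma u}(1,u)$ for $0\le u\le T+2$. Let

$$\ell_i(\xi_1,\xi_2)=\frac{\xi_2-(i-1)\xi_1}{1+|i|}.$$

Since $\gamma=\sum_{\tau\ge1}\theta q^{\tau-1}/\tau$, for $h\ne0$ we have

$$\theta\sum_{i\le t}q^{t-i}\frac{\ell_i(y_{t+h})}{\ell_i(y_t)}=\sum_{\tau\ge1}\theta q^{\tau-1}\left(1+\frac h\tau\right)e^{-\gamma h}=(1+\gamma h)e^{-\gamma h}<1.$$

This also shows that the points $y_u$ are in strictly convex position. So Lemma 4 applies for all large $B$, and the triangle $y_Ty_{T+1}y_{T+2}$ survives the cuts. The linear map taking each $y_u$ to $y_{u+1}$ has determinant $e^{-2\gamma}$. The triangle therefore has $e^{-2\gamma T}$ times the area of $y_0y_1y_2$, while $C\subset[0,1]\times[0,1/\gamma]$. □

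## 5. Selection of the parameter $\theta$ and a run that stalls

We now show that a slightly larger $\theta$ can stop progress for a very long time. In this section $\theta$ is less than a sufficiently small absolute constant. The symbols $O$ and $o$ refer to $\theta\to0$, uniformly in all other parameters. Put

$$\lambda=\ln(1/\theta),\qquad N=\lfloor\theta^{-2/3}\lambda^{-2}\rfloor.$$

The *age* of cut $i$ at time $t$ is $\tau=t-i+1$. We first design the slack as a function of the age so that (b) holds. We then show that it can be realized in few dimensions.

**Definition.** For real $\tau\ge1$,

$$R(\tau)=\sqrt{1+\tau/\lambda},\qquad\rho(\tau)=R(\tau)e^{-\tau/N},\qquad S=1+\rho,\qquad\beta=\rho/S.$$

Also $R(0)=-1$, and $R(-j)=-\lambda^2R(j)$ for integers $j\ge1$.

Sums without limits run over the integers $\tau\ge1$. We have $\rho(N\lambda)=\theta\sqrt{1+N}$, and $(\ln\rho)'\le-1/(2N)$ for $\tau\ge N$. For $\tau\le N$ we have $\beta\ge1/(1+e)$ and $q^\tau=1-o(1)$. Therefore

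$$\sum_{\tau>N\lambda}\rho=o(1),\quad\sum\beta=O(N\lambda),\quad\sum\tau\beta=O(N^2\lambda^2),\quad\sum q^{\tau-1}\beta\ge\frac N4.\tag{5}$$

Since $R$ is increasing on $[1,\infty)$,

$$S(\tau+h)\ge e^{-h/N}S(\tau)\qquad(h\ge0).\tag{6}$$

**Lemma 5.** *For an integer $h\ge1$, let $r(\tau)=S(\tau+h)/S(\tau)$ and $\mu=\min(h,N)$. Then*

$$\sum q^{\tau-1}(r-1)\le-\mu/7,\qquad\sum q^{\tau-1}|r-1|=O(\lambda\mu).$$

*If $h=1$, then also $\sum q^{\tau-1}(1/r-1)=\ln2+o(1)$.*

**Proof.** Let $g=\ln S$. Then

$$g'=\beta\left(\frac1{2(\lambda+\tau)}-\frac1N\right),\qquad|g''|+g'^2=O\left(\frac1{(\lambda+\tau)^2}+\frac\beta{N^2}\right).$$

The last bound varies by a bounded factor on each unit interval, and its sum is $o(1)$. Also $\theta\sum\tau|g'|=O(\theta N\lambda^2)=o(1)$. Hence

$$\sum q^{\tau-1}g'(\tau)=\int_1^\infty g'+o(1)=-\ln2+o(1).\tag{7}$$

For $h=1$, the same bound shows that $1/r-1$ differs from $-g'$ by errors whose absolute values sum to $o(1)$. This proves the last assertion.

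For general $h$, put $x=h/N$. By concavity of the square root,

$$r-1=\beta\left[\left(1+\frac h{\lambda+\tau}\right)^{1/2}e^{-x}-1\right]\le he^{-x}g'-\beta\left[1-(1+x)e^{-x}\right].$$

By (5) and (7), the weighted sum is at most

$$-\tfrac14Nxe^{-x}-\tfrac14N\left[1-(1+x)e^{-x}\right]=-\tfrac14N(1-e^{-x})\le-\mu/7.$$

Finally, $r-1\ge-\beta(1-e^{-x})$, so the negative terms have total size $O(\lambda\mu)$. The positive terms have a smaller total, because the sum is negative. □

These inequalities must survive a rough perturbation of $R$.

**Definition.** A function $\varepsilon$ on an interval of integers containing 0 is *admissible* if $\varepsilon(0)=0$ and
$$|\varepsilon(\tau)-\varepsilon(\tau')|\le\lambda^{-2}|\tau-\tau'|^{1/2}\quad\text{for all }\tau,\tau'.$$

**Lemma 6.** *Let $\varepsilon$ be admissible on $[-N,\infty)$. Put $U(\tau)=1+(R(\tau)+\varepsilon(\tau))e^{-\tau/N}$ for $\tau\ge-N$, and $U(\tau)=1$ for $\tau<-N$. Then for every integer $h\ne0$,*

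$$E(h):=\sum q^{\tau-1}\left(\frac{U(\tau+h)}{U(\tau)}-1\right)\le-\frac1{10}.$$

**Proof.** For $\tau\ne0$ we have $|\varepsilon(\tau)|\le\lambda^{-3/2}R(|\tau|)$. Thus $U(0)=0$, and

$$U(\tau)-1=(1+o(1))\rho(\tau)\quad(\tau\ge1),\qquad U(-j)\le-\tfrac12\lambda^2R(j)\quad(1\le j\le N).\tag{8}$$

Fix $h\ge1$, with $r$ and $\mu$ as in Lemma 5. We bound both $E(h)$ and $E(-h)$.

For $\tau\ge1$ write $U=Se^\eta$. Then $\eta=\ln(1+\varepsilon\kappa)$, where $\kappa=e^{-\tau/N}/S\le\beta\sqrt{\lambda/\tau}$. In particular $\eta=O(\lambda^{-3/2}\beta)$. Let $\Delta(\tau)=\eta(\tau+h)-\eta(\tau)$. We claim that

$$\sum q^{\tau-1}\Delta=o(\mu),\qquad\sum\Delta^2=o(\mu).\tag{9}$$

For $h\ge N$ both follow from $\sum|\eta|=o(N)$. So let $h<N$. Shifting the index bounds the absolute value of the first sum by $h\max|\eta|+\theta h\sum|\eta|=o(h)$.

In the second sum, the terms with $\tau\le h$ contribute $o(h)$. For $\tau>h$, the bound $|(\ln\kappa)'|\le2/N+1/(2\tau)$ gives $\kappa(\tau+h)/\kappa(\tau)=1+O(h/N+h/\tau)$. Together with admissibility, this yields

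$$\Delta(\tau)=O\left(\lambda^{-3/2}\beta(\tau)\left(\sqrt{h/\tau}+h/N\right)\right).$$

By (5), $\sum\beta/\tau=O(\lambda)$. So these terms contribute $O(\lambda^{-2}h)$, and (9) follows.

Now $U(\tau+h)/U(\tau)=re^\Delta$, and

$$re^\Delta-r=(r-1)(e^\Delta-1)+\Delta+O(\Delta^2).\tag{10}$$

By Lemma 5 and (9), the weighted sum of (10) is $o(\mu)$. Hence $E(h)\le-\mu/7+o(\mu)\le-1/10$.

Next write $E(-h)=E_0+E_1+E_2$, where

$$E_0=\sum_{\tau=1}^hq^{\tau-1}\left(\frac1{U(\tau)}-1\right),\qquad E_1=\sum_{\tau=1}^hq^{\tau-1}\frac{U(\tau-h)-1}{U(\tau)},$$

$$E_2=q^h\sum q^{\tau-1}\left(\frac{U(\tau)}{U(\tau+h)}-1\right).$$

All terms of $E_0$ and $E_1$ are nonpositive, and the first term of $E_0$ is $-\frac12+o(1)$. If $h\le N$, then $|1/r-1|\le e|r-1|$ by (6). So (10), with $1/r$ and $-\Delta$ in place of $r$ and $\Delta$, gives

$$E_2=q^h\sum q^{\tau-1}(1/r-1)+o(h)=O(\lambda h).\tag{11}$$

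There are three cases.

If $h=1$, then $E_0+E_1=-1$. By (11) and Lemma 5, $E_2=\ln2+o(1)$. So $E(-1)\le-1/10$.

If $2\le h\le N$, consider the at least $h/3$ terms of $E_1$ with $\tau\le h/2$. For them $U(\tau)\le3R(\tau)\le3R(h-\tau)$ and $q^{\tau-1}\ge1/2$. By (8), $E_1\le-\lambda^2h/36$. So $E_1+E_2\le0$ by (11).

If $h>N$, consider the at least $N/2$ terms of $E_1$ with $N/2\le h-\tau\le N$. For them $U(\tau)\le2eS(h)$ by (6). So (8) gives, with an absolute constant $c>0$,

$$E_1\le-c\,\lambda^{3/2}N^{3/2}q^h/S(h).$$

On the other hand, (6) gives $\rho(\tau)/S(\tau+h)\le R(\tau)/S(h)$. Use this for $\tau\le N\lambda$, and use (5) for larger $\tau$. Then

$$E_2\le4q^h\sum\frac{\rho(\tau)}{S(\tau+h)}\le O(\lambda N^{3/2})\,\frac{q^h}{S(h)}+o(1).$$

In the last two cases, then, $E(-h)\le E_0+o(1)\le-1/10$. □

Admissible errors are large enough to allow an approximation of $R$ with very few frequencies. The proof is an application of Maurey's sampling method [11].

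**Lemma 7.** *Let $I$ be an interval of integers containing 0, of cardinality $H$ with $2\le H\le\theta^{-2}$. There is a function*
$$\tilde R(\tau)=d_0+\sum_{j=1}^pd_j\cos(\alpha_j\tau+\psi_j),\qquad p=O(\lambda^{10}),$$
*such that $\tilde R-R$ is admissible on $I$.*

**Proof.** For $\tau\ge1$ we have $R'(\tau)^2=1/(4\lambda(\lambda+\tau))$. So the squared differences of consecutive values of $R$ on $I$ sum to $O(\lambda^4)$. Extend $R$ from $I$ by reflection to have period $2H$, and expand it as $\sum_\alpha\hat R(\alpha)e^{\mathrm i\alpha\tau}$, where $\alpha=\pi j/H$ and $-H<j\le H$. Parseval's identity gives $\sum_\alpha|\hat R(\alpha)|^2\alpha^2=O(\lambda^4/H)$. Also $\sum_{\alpha\ne0}1/|\alpha|=O(H\lambda)$. By the Cauchy–Schwarz inequality,

$$L:=\sum_\alpha|\hat R(\alpha)||\alpha|^{1/2}=O(\lambda^{5/2}).$$

Choose $\alpha$ with probability $|\hat R(\alpha)||\alpha|^{1/2}/L$, and let

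$$X(\tau)=L|\alpha|^{-1/2}\cos(\alpha\tau+\arg\hat R(\alpha)).$$

The expectation of $X$ is $R-\hat R(0)$. Since $\min(2,x)\le\sqrt{2x}$, we always have $|X(\tau)-X(\tau')|\le L\sqrt{2|\tau-\tau'|}$.

Let $\tilde R$ be the average of $p$ independent copies of $X$, plus the constant that makes $\tilde R(0)=R(0)$. By Hoeffding's inequality, a given pair $\tau,\tau'$ violates admissibility with probability at most $2\exp(-p/(4\lambda^4L^2))$. There are fewer than $H^2$ pairs, so $p=O(\lambda^{10})$ suffices. □

It remains to reuse coordinates. We will divide time into blocks of length $N$ and cycle through about $1/(\theta N)$ groups of coordinates, one group for each block.

A cut is negative at the centers just before its insertion, and it must be made positive when their coordinates come round again. This raises about $N$ slacks by about $\sqrt N$ each. We pay for the increase by lowering about $1/\theta$ other slacks by a constant. The balance $N^{3/2}\approx1/\theta$ produces the exponent 3.

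**Theorem 3.** *There is an absolute constant $\theta_0>0$ with the following property. Let $\theta\le\theta_0$, $\lambda=\ln(1/\theta)$ and $n\ge\theta^{-1/3}\lambda^{14}$. Then some polytope $P\subset\mathbb R^n$, with $\ln m=O(\lambda^{11}+\ln n)$, has an exact run of*

$$T\ge\exp(n\theta^{1/3}/\lambda^4)$$

*cuts after which $\operatorname{vol}P_T\ge(\theta/8)^n\operatorname{vol}P$.*

**Proof.** Put $k=\lceil16\lambda/(\theta N)\rceil=O(\theta^{-1/3}\lambda^3)$, $\Pi=kN$ and $D=\lfloor n/(2k)\rfloor$. Take $\tilde R$ from Lemma 7 on $[-2N,\Pi]$, and let

$$\tilde U(\tau)=1+\tilde R(\tau)e^{-\tau/N}.$$

On this interval $\tilde U=O(\lambda^{3/2}\sqrt N)$. Moreover $\tilde U<0$ for $\tau<0$, $\tilde U(0)=0$, and $\tilde U\ge1$ for $\tau\ge1$. Let $\varepsilon$ equal $\tilde R-R$ on $[-N,\Pi]$ and be constant from $\Pi$ on. The function $U$ of Lemma 6 then agrees with $\tilde U$ on $[-N,\Pi]$.

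*The polytope.* For $0\le j<N$, let

$$\chi(j)=e^{-j/N}(1,\cos\alpha_1j,\sin\alpha_1j,\dots,\cos\alpha_pj,\sin\alpha_pj),$$

and let $Q$ be the convex hull of these $N$ distinct points. Let $C$ be the join of $k$ copies of $Q\times[0,1]^D$, that is, their convex hull when they are placed in affinely independent subspaces. We work in the affine hull of $C$. An affine function may be prescribed independently on each copy. The dimension of $C$ is less than $k(2p+2+D)\le n$, and $C$ has at most $k(N^{2p+1}+2D)$ facets.

The *block* of an integer $u$ is $\lfloor u/N\rfloor$. For $\xi\in[0,1]^D$, let $[u,\xi]$ be the point $(\chi(u\bmod N),\xi)$ in copy $\lfloor u/N\rfloor\bmod k$. This point depends on $u$ only modulo $\Pi$. Let $Y$ consist of the points $[u,\xi]$ with $\xi\in\{0,1\}^D$.

Put $\delta(\xi,\xi')=\|\xi-\xi'\|_1/D$. By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of $\{0,1\}^D$ is within distance $1/4$ of a given binary vector. So, with $T=\lfloor e^{D/8}\rfloor-2$, we can greedily choose binary vectors $\xi_{-1},\xi_0,\dots,\xi_T$ at pairwise distance at least $1/4$. This $T$ is as large as claimed. Put $\xi_j=\xi_{-1}$ for $j<-1$, write $\xi(u)=\xi_{\lfloor u/\Pi\rfloor}$, and let

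$$y_t=[t,\xi(t)]\qquad(0\le t\le T).$$

*The cuts.* For $i\le T$, let $I_i$ be the union of the $k$ consecutive blocks that begin one block before the block of $i-1$. It contains one integer of each residue modulo $\Pi$. As $u$ ranges over $I_i$, the values $u-i+1$ lie in $(-2N,\Pi)$ and cover $[-N,\Pi-2N]$.

Let $\Gamma_i(u)=\lambda^2\sqrt N$ on the first two blocks of $I_i$, and $\Gamma_i(u)=-\frac12$ on the others. Define

$$\ell_i([u,\xi])=\tilde U(u-i+1)+\Gamma_i(u)\,\delta(\xi,\xi(u))\qquad(u\in I_i).\tag{12}$$

On each block, the first term is an affine function of $\chi(u\bmod N)$ by the addition formula for the cosine. The second term is an affine function of $\xi\in[0,1]^D$, because $\xi(u)$ is binary. So (12) defines an affine function on $C$, and $|\ell_i|\le1/\theta$ there.

*Condition* (a). The bounds on $\tilde U$ show that, for $u\in I_i$,

$$\delta(\xi,\xi(u))\ge\tfrac14\quad\text{implies}\quad\ell_i([u,\xi])\ge\tfrac12.\tag{13}$$

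We have $\ell_t(y_{t-1})=\tilde U(0)=0$. Now let $i\le t$. If $t\in I_i$, then $\ell_i(y_t)=\tilde U(t-i+1)\ge1$. Otherwise the element $u\in I_i$ congruent to $t$ satisfies $u\le t-\Pi$, so (13) applies. Thus $\ell_i(y_t)\ge1/2$ in all cases.

*The cost of the second term of* (12). Fix $t$. For an integer $u$, let

$$Z(u)=\sum_{i\le t:\ u\in I_i}q^{t-i}\frac{\Gamma_i(u)}{\ell_i(y_t)}.$$

We claim that

$$Z(u)\le0\ \text{ for all }u,\qquad Z(t)\le-1/(14\theta).\tag{14}$$

Put $i_0=N\lfloor u/N\rfloor$. Positive terms have $i_0<i\le i_0+2N$, and negative terms have $i_0-(k-2)N<i\le i_0$. If $i_0>t$ there are no positive terms, so assume $i_0\le t$. The positive terms total at most

$$8N^{3/2}\lambda^2q^{t-i_0}=o(q^{t-i_0}/\theta).$$

Let $t'\in I_i$ be congruent to $t$. By (8) and (12), $\ell_i(y_t)>2$ is possible only if $-2N<t'-i+1\le N\lambda$. This confines $i$ to $O(N\lambda)=o(1/\theta)$ residues modulo $\Pi$. So all but $o(1/\theta)$ of the $\lfloor1/\theta\rfloor$ largest indices $i\le i_0$ have $\ell_i(y_t)\le2$. Each of them has $q^{i_0-i}\ge1/3$, and contributes at most $-q^{t-i_0}/12$. Hence $Z(u)\le-q^{t-i_0}/(13\theta)$. For $u=t$ we have $t-i_0<N$, and (14) follows.

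*Condition* (b). Let $y=[t+h,\xi]$ be a point of $Y$ other than $y_t$, with $-\Pi/2<h\le\Pi/2$. Put

$$\Sigma=\sum_{i\le t}q^{t-i}\left(\frac{\ell_i(y)}{\ell_i(y_t)}-1\right).$$

Call a cut *old* if its age exceeds $\Pi/4$. Since $\Pi\ge16\lambda/\theta$, the factors $q^{t-i}$ of the old cuts sum to $O(\theta^3)$.

Suppose that $h\ne0$, and evaluate each numerator by (12). The second terms contribute $\sum_u\delta(\xi,\xi(u))Z(u)$, where $u$ runs over the representatives of $t+h$ in the sets $I_i$, $i\le t$. This is nonpositive by (14), so we may omit these terms. What remains of the old cuts contributes $o(1)$, and so do the terms of $E(h)$ with $\tau>\Pi/4$.

For a cut of age $\tau\le\Pi/4$, the denominator is $U(\tau)$. If $\tau+h\ge-N$, the remaining numerator is $U(\tau+h)$. Otherwise it is either $\tilde U(\tau+h)<0$ or $\tilde U(\tau+h+\Pi)=1+o(\theta)$, while $U(\tau+h)=1$. Therefore, by Lemma 6,

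$$\Sigma\le E(h)+o(1)\le-1/11.$$

Suppose instead that $h=0$. Then $\delta_0=\delta(\xi,\xi(t))\ge1/D$. The cuts with $t\in I_i$ contribute exactly $\delta_0Z(t)$ to $\Sigma$. All other cuts are old, and satisfy $|\ell_i(y)-\ell_i(y_t)|\le\delta_0/\theta$ by the triangle inequality. By (14), $\Sigma\le-1/(15D\theta)$.

*The volume.* We have verified the hypotheses of Lemma 4 with $B=15n/\theta$, and the bound on $m$ follows. At $z=[0,(\frac12,\dots,\frac12)]$, every $\ell_i$ is at least $1/2$ by (13). Since $|\ell_i|\le1/\theta$ on $C$, every $\ell_i$ is at least $1/4$ on $z+\frac\theta8(C-z)$. This set survives all the cuts, which gives the bound on the volume. □

Together with the example of Section 1, the last two theorems cover every choice of $\theta$.

**Corollary.** *Let $\theta=\theta(n)\in(0,1)$, and allow arbitrary starting polytopes.*

(i) *If $\theta\ge n^{-3}\ln^{48}n$ for infinitely many $n$, then the number of oracle calls is not bounded by any polynomial in $n$, $m$ and $V$.*

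(ii) *If the number of calls is always at most $g(n)(1+V)$, then $g(n)=\Omega(n^3/\ln^{49}n)$.*

**Proof.** Let $n$ be large. If $\theta\ge n^{-1/2}$, the example of Section 1 has $m=2n$, $V=O(n)$ and $\exp(\Omega(\sqrt n))$ cuts.

If $n^{-3}\ln^{48}n\le\theta<n^{-1/2}$, then $\lambda\le3\ln n$ and $n\theta^{1/3}\ge\ln^{16}n$. Theorem 3 gives $\ln m=O(\ln^{11}n)$, $V=O(n\ln n)$ and $\exp(\Omega(\ln^{12}n))$ cuts. This proves (i), and also (ii) for these values of $\theta$.

For smaller $\theta$, let $T\to\infty$ in Theorem 2. We get $g(n)\ge1/(2\gamma)=\Omega(n^3/\ln^{49}n)$. □

## 6. Applications

In this section $\theta=10^{-4}n^{-3}$. If $P$ is the unit cube and $K$ contains a ball of radius $\epsilon$, then $V\le n\ln(\sqrt n/\epsilon)$. Theorem 1 gives the bound of $O(n^4\ln(n/\epsilon))$ calls stated in the introduction.

The usual volume argument extends this to minimizing a continuous convex function $\psi$ over $P$. At $x_t$ take a subgradient $\zeta$, and stop if it is zero. Otherwise use the cut $\zeta^{\mathrm T}(x_t-x)\ge0$. Let $x^*$ be a minimizer and $0<\epsilon<1$. Once $\operatorname{vol}P_T<\epsilon^n\operatorname{vol}P$, some point of $x^*+\epsilon(P-x^*)$ has been removed, say by the cut at $x_t$. Then

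$$\psi(x_t)-\min_P\psi\le\epsilon\,(\max_P\psi-\min_P\psi).$$

This takes $O(n^4\ln(1/\epsilon)+n^3\ln2n)$ subgradients, whatever the number of constraints of $P$.

Finally, Step 1 is an instance of the problem solved in [1]. Since $1/\theta$ is an integer, the barrier $m\theta^{-t-1}F_t$ has positive integer weights, the largest of which is at most $W=m\theta^{-t-1}$. Starting from the unweighted analytic center of $P_t$, the scaling algorithm minimizes this barrier to within $0.00125$ in $O(\sqrt{m+t}\,\ln W)$ Newton steps. That accuracy suffices for Step 1, and $\ln W$ is polynomial in $t$, $\ln m$ and $\ln n$.

## 7. Conclusions

Weights fixed in advance are enough to make the analytic center cutting plane method polynomial, with central cuts and with every constraint retained. For geometric weights and arbitrary starting polytopes, the largest permissible growth rate is $n^{-3}$, and the best worst-case number of cuts per halving of the volume is $n^3$. Both statements hold up to powers of $\ln n$, which we have not tried to optimize.

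The polytopes of Theorems 2 and 3 are specially built, and have real data and repeated constraints. When the method starts from a cube, our results place the threshold only between about $n^{-3}$ and about $n^{-1}$. The lower bounds also concern only a constant $\theta$. We do not know whether some other weight sequence, fixed in advance, can match the ellipsoid method.
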